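\documentclass[oneside,english]{amsart}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Vanishing regularization in the Newton method with two potentials]{Convergence of a Regularized Newton Method with two Potentials: the Exact Condition on a Vanishing Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how the Levenberg--Marquardt coefficient $\lambda(t)$ may decrease to zero if every trajectory of the regularized continuous Newton method with two convex potentials is to converge weakly in a Hilbert space. Under a mild regularity assumption on the decay, we give a necessary and sufficient condition: the exponential decay rate of $\lambda$ is less than one, and an explicit series converges. The second requirement shows that slow decay is not enough. If $\lambda$ is divided by a fixed factor at regular intervals, however long, then some trajectory is unbounded although minimizers exist, even with a single potential. The coefficient $2^{-\lfloor t^\beta\rfloor}$, $0<\beta\le1$, guarantees convergence exactly when $\beta<2/3$. In particular, the known stability with respect to $\lambda$ on bounded intervals does not extend to $[0,+\infty[$.
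\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, with scalar product $\inner{\cdot}{\cdot}$ and norm $\|\cdot\|$. We are given two potentials:

\smallskip
$\bullet$ a proper, convex and lower semicontinuous function $\varphi:H\to\R\cup\{+\infty\}$;

$\bullet$ a differentiable convex function $\psi:H\to\R$, whose gradient is Lipschitz on bounded sets.
\smallskip

\noindent We put $F=\varphi+\psi$ and denote by $S$ the solution set of
$$(\mathcal P)\qquad \min\{F(x):\ x\in H\}.$$
The regularized Newton dynamic for $(\mathcal P)$, introduced in \cite{AS} for one operator and in \cite{AAS} for two, is
\begin{equation}\label{basic}
v(t)\in\partial\varphi(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0 .
\end{equation}
Our standing assumption on the regularization coefficient is
\begin{equation}
\lambda:[0,+\infty[\ \longrightarrow\ ]0,+\infty[\quad\text{is nonincreasing.}
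\end{equation}
Jumps are allowed. A \emph{trajectory} is a locally absolutely continuous pair $(x,v)$ which satisfies the inclusion everywhere and the equation almost everywhere. Abbas \cite[Corollary 4.4]{Ab}, extending \cite{ARS}, proved that exactly one trajectory starts from each point $(x_0,v_0)$ of the graph of $\partial\varphi$. (The restriction $v_0\ne0$ made there is removed by moving a linear form from one potential to the other.)

The system approaches Newton's method when $\lambda(t)\to0$. This regime is the stated aim of \cite{Ab}, and it is proposed for further study in \cite[Remark 1.3]{AA}. Let us call $\lambda$ \emph{admissible} if, for all $H,\varphi,\psi$ with $S\neq\emptyset$ and for every trajectory, $x(t)$ converges weakly to a point of $S$. We wish to know which coefficients are admissible.

Let us recall what is known. For a single maximal monotone operator, Attouch and Svaiter \cite{AS} proved weak convergence when $\lambda$ is bounded, locally absolutely continuous, and satisfies
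\begin{equation}\label{AScond}
\liminf_{t\to+\infty}\dot\lambda(t)/\lambda(t)>-1 .
\end{equation}
They also obtained convergence for $\lambda(t)=e^{-t}$. Attouch and Baillon \cite{AB} showed that the convergence need not be strong. Convergence results for two potentials are found in \cite{AAS,AA,BC}. For a general nonincreasing $\lambda$, the Lyapunov functional of \cite{BC} controls $\lambda(t)\|x(t)-a\|^2$ for $a\in S$, which gives no bound on $x$ once $\lambda$ vanishes. These results are commonly summarized by saying that $\lambda$ must not go to zero too fast, with $e^{-t}$ as the critical size. We know of no necessary condition in the literature. The closest negative result is the nonconvergent unregularized Newton curve of Bolte and Pauwels \cite{BP}.

To state our criterion, set
$$\mu=\frac1\lambda,\qquad M(t)=1+\int_0^t\mu(s)\,ds,\qquad \Theta=M-\mu .$$
For a positive nondecreasing function $h$, define its upper exponential rate
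$$\gamma(h)=\inf\Big\{\gamma>0:\ \sup_{s\le t}\,e^{-\gamma(t-s)}h(t)/h(s)<+\infty\Big\}\in[0,+\infty].$$
Let $d_k$ be the distance, in $L^2(k,k+2)$, from $\Theta$ to the cone of nondecreasing functions, and put
$$\D(\lambda)=\sum_{k\ge0}\frac{d_k^2}{M(k)^2}.$$
One always has $\gamma(M)\le\gamma(\mu)$. Suppose that
\begin{equation}\label{reg}
\gamma(\mu)<1\qquad\text{or}\qquad\gamma(\mu)=\gamma(M).
\end{equation}
This holds, for example, whenever $\lambda(t+T)/\lambda(t)$ has a limit for some $T>0$, because $M(t)/M(t+T)$ then has the same limit. Our main result, Theorem \ref{main}, is the equivalence
\begin{equation}\label{criterion}
\lambda\ \text{is admissible}\quad\Longleftrightarrow\quad \gamma(\mu)<1\ \text{ and }\ \D(\lambda)<+\infty .
\end{equation}
Condition \eqref{AScond} gives $\gamma(\mu)<1$ and $d_k=0$ for large $k$. The series can converge when $\lambda$ is halved infinitely often, and it can diverge at any exponential rate, including zero. For instance, if $e^{-\gamma t}$, $0<\gamma<1$, is held constant on consecutive intervals of lengths $h_j\le1$, the resulting coefficient is admissible if and only if $\sum h_j^3<+\infty$. This answers in the negative, for vanishing coefficients, the question of stability on an infinite horizon raised in \cite[Section 5]{Ab}.

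The paper runs as follows. Section \ref{s2} contains energy estimates which do not involve the Lipschitz constant of $\nabla\psi$. In Section \ref{s3} we combine them with a Hardy-type inequality to prove sufficiency. Section \ref{s4} gives a method for realizing a prescribed curve as a component of a trajectory, and Section \ref{s5} uses it to prove necessity. Piecewise constant coefficients are treated in Section \ref{s6}.

\section{A priori estimates}\label{s2}

Unless otherwise stated, constants $C$ depend only on $\lambda$. If $\gamma(\mu)<\gamma<+\infty$, there is $C_0$ such that
\begin{equation}\label{growth}
\mu(t)\le C_0e^{\gamma(t-s)}\mu(s),\qquad \mu(t)\le C_0M(t),\qquad M(t)\le C_0e^{\gamma(t-s)}M(s)\qquad(s\le t).
\end{equation}
The second inequality follows from the first and from $M(t)\ge\mu(t-1)$. The third follows by integration. In particular, $\mu$ and $M$ vary by a bounded factor on intervals of bounded length.

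Let $(x,v)$ be a trajectory. The monotonicity of $\partial\varphi$ gives $\inner{\dot x}{\dot v}\ge0$. Hence
$$\|\lambda\dot x\|^2+\|\dot v\|^2\le\|v+\nabla\psi(x)\|^2,$$
so $x$ and $v$ are locally Lipschitz. By \cite[Lemma 3.3]{Br}, $\varphi(x)$ is locally absolutely continuous, with derivative $\inner v{\dot x}$.

As in dual averaging \cite{Ne}, we average the linearizations of $\psi$. Put
$$L_s(y)=\psi(x(s))+\inner{\nabla\psi(x(s))}{y-x(s)},\qquad A_t=e^{-t}L_0+\int_0^te^{s-t}L_s\,ds .$$
Then $A_t$ is an affine minorant of $\psi$, and its gradient $b(t)$ solves $\dot b+b=\nabla\psi(x)$. Define
$$w=v+b,\qquad \Gamma(t)=\psi(x(t))-A_t(x(t))\ge0,\qquad Q=\tfrac12\|w\|^2+\lambda\Gamma .$$
Given $a\in\operatorname{dom}\varphi$, define also
$$r=\tfrac12\|x-a\|^2,\qquad f=F(x)-F(a),\qquad P=\inner w{x-a}+\Gamma-f .$$
Since $v\in\partial\varphi(x)$ and $A_t(a)\le\psi(a)$, we have $P\ge0$.

\begin{proposition}\label{identities}
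Almost everywhere,
\begin{gather}
\dot f\le-\lambda\|\dot x\|^2,\qquad \dot w+w=-\lambda\dot x,\qquad \dot\Gamma+\Gamma\le\inner{\dot w}{\dot x},\label{e1}\\
\dot P=\inner{\dot w}{x-a}-\Gamma,\qquad \dot r+\mu(\dot P+P)+\mu f=0.\label{e2}
\end{gather}
In the sense of measures, $dQ\le-\|\dot w\|^2dt$. Finally, $F(x(t))$ decreases to $\inf F\in[-\infty,+\infty[$.
\end{proposition}

\begin{proof}
By \eqref{basic}, $\dot f=\inner{v+\nabla\psi(x)}{\dot x}=-\lambda\|\dot x\|^2-\inner{\dot v}{\dot x}$, and $\dot w+w=-\lambda\dot x$. Since $\partial_tA_t=L_t-A_t$,
$$\dot\Gamma+\Gamma=\inner{\nabla\psi(x)-b}{\dot x}=\inner{\dot b}{\dot x}\le\inner{\dot w}{\dot x}.$$
This proves \eqref{e1}. It also gives $\dot f=\inner w{\dot x}+\dot\Gamma+\Gamma$, whence the formula for $\dot P$. Adding $P$, we obtain $\dot P+P=-\lambda\dot r-f$, which completes \eqref{e2}.

Next, $\lambda(\dot\Gamma+\Gamma)\le-\|\dot w\|^2-\inner{\dot w}w$ by \eqref{e1}. As $\Gamma\ge0$ and $d\lambda\le0$, the inequality for $Q$ follows.

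Finally, $\int_0^T\lambda\dot r\ge-\lambda(0)r(0)$ because $\lambda$ is nonincreasing. Thus $Tf(T)\le\int_0^Tf\le\lambda(0)r(0)+P(0)$. Therefore $\lim F(x(t))\le F(a)$ for every $a\in\operatorname{dom}\varphi$.
\end{proof}

Identity \eqref{e2} is a variant of the Bregman identities of \cite{AAS,AA,BC}. The decrease of $Q$ will allow us to control $\dot P$.

\begin{proposition}\label{weighted}
Suppose that $\gamma(\mu)<1$ and $a\in S$. Put $\E(T)=\|w(0)\|^2+f(0)+\int_0^T\mu f$. Then
$$\sup_{[0,T]}\big(M^2Q+M\Gamma\big)+\int_0^T\big(\|\dot x\|^2+M\mu Q+M^2\|\dot w\|^2\big)\le C\E(T),\qquad \|M\Gamma\|_{L^2(0,T)}\le C\E(T).$$
If $\E$ is bounded, then $Mf$, $M\|w\|$ and $M\Gamma$ tend to zero.
\end{proposition}

\begin{proof}
Fix $\gamma<1$ in \eqref{growth}. By \eqref{e1} and an integration by parts,
$$\int_0^TM\lambda\|\dot x\|^2\le-\int_0^TM\dot f\le\E(T).$$
As $M\lambda\ge1/C_0$, this bounds $\int_0^T\|\dot x\|^2$. Solving the equation for $w$ gives
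$$\big(\sqrt{M\mu}\,\|w\|\big)(t)\le Ce^{-(1-\gamma)t}\|w(0)\|+C\int_0^te^{-(1-\gamma)(t-s)}\big(\sqrt{M\lambda}\,\|\dot x\|\big)(s)\,ds .$$
By Young's inequality, $\int_0^TM\mu\|w\|^2\le C\E(T)$. Moreover $\Gamma(0)=0$, and
$$\dot\Gamma+\Gamma\le-\lambda\|\dot x\|^2-\inner w{\dot x}\le\tfrac14\mu\|w\|^2.$$
Hence
\begin{equation}\label{Gam}
(M\Gamma)(t)\le C\int_0^te^{-(1-\gamma)(t-s)}\big(M\mu\|w\|^2\big)(s)\,ds .
\end{equation}
So the norms of $M\Gamma$ in $L^1$, $L^2$ and $L^\infty$ of $[0,T]$ are at most $C\E(T)$. It follows that $\int_0^TM\mu Q\le C\E(T)$. Multiplying the inequality for $dQ$ by $M^2$, we get
$$(M^2Q)(t)+\int_0^tM^2\|\dot w\|^2\le Q(0)+2\int_0^tM\mu Q\le C\E(t).$$

Suppose now that $\E$ is bounded. Then $M\Gamma\to0$ by \eqref{Gam}. The functions $f$ and $Q$ are nonincreasing, and the integrals $\int f\,dM$ and $\int Q\,d(M^2)$ are finite. Therefore $Mf\to0$ and $M^2Q\to0$.
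\end{proof}

\section{Convergence results}\label{s3}

Put $I_k=[k,k+2]$. A \emph{profile} on $I_k$ is a nonnegative function $P\in H^1_0(I_k)$, extended by zero. Its \emph{gain} is
$$G(P)=-\int\mu(\dot P+P)=\int\Theta\dot P .$$
The polar of the cone of nondecreasing functions in $L^2(I_k)$ consists of the derivatives of profiles. Indeed, these derivatives lie in the polar by integration by parts, and the converse follows by testing against $\pm1$ and $1_{[t,k+2]}$. Moreau's decomposition therefore gives
\begin{equation}\label{dual}
d_k=\max\{G(P):\ P\text{ is a profile on }I_k,\ \|\dot P\|_{L^2}\le1\}.
\end{equation}
Let $\chi_k(t)=(1-|t-k-1|)_+$ be the hat function of $I_k$.

\begin{lemma}\label{hardy}
Suppose that $\gamma(\mu)<1$. There are an integer $\ell$ and a constant $C$ such that, for every locally Lipschitz $P\ge0$ and all integers $n\ge j\ge\ell$,
$$\sum_{k=j}^nG(\chi_kP)\le C\Delta_j\big(\|M\dot P\|_{L^2(j,n+2)}+M(n)P(n)\big),\qquad\text{where}\quad \Delta_j^2=\sum_{k\ge j-\ell}\frac{d_k^2}{M(k)^2}.$$
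\end{lemma}

\begin{proof}
a) Fix $\gamma<1$ in \eqref{growth}. Since $\gamma<1$, we can choose $\ell$ with
\begin{equation}\label{ell}
\int_0^\ell\max\{e^{-u},C_0^{-1}e^{-\gamma u}\}\,du\ge1 .
\end{equation}
Put $\bar\mu(t)=\int_t^{t+1}\mu$, $\bar\Theta(t)=\int_t^{t+1}\Theta$, and $\eta_k=\max_{0\le i\le k}\bar\Theta(i)-\bar\Theta(k)\ge0$. We claim that
\begin{equation}\label{eta}
\eta_k\le\sqrt2\,\ell\,(d_{k-\ell}+\dots+d_{k-1})\qquad(k\ge\ell).
\end{equation}
We have $\bar\Theta'(t)=\Theta(t+1)-\Theta(t)=\bar\mu(t)-\bar\mu'(t)$. Comparing $\Theta$ with a nearest nondecreasing function on $I_i$ shows that $\int_i^{i+1}(\bar\Theta')_-\le\sqrt2\,d_i$. So it suffices to prove that $\eta_k\le\ell N$, where $N=\int_{k-\ell}^k(\bar\Theta')_-$.

If $i\ge k-\ell$, then $\bar\Theta(i)-\bar\Theta(k)\le N$. If $i<k-\ell$, then
$$\bar\Theta(i)-\bar\Theta(k)=\bar\mu(k)-\bar\mu(i)-\int_i^k\bar\mu\le\bar\mu(k)-\int_0^\ell\bar\mu(k-u)\,du .$$
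For $0\le u\le\ell$, the inequality $\bar\mu'\le\bar\mu+(\bar\Theta')_-$ gives $\bar\mu(k-u)\ge e^{-u}\bar\mu(k)-N$. Also \eqref{growth} gives $\bar\mu(k-u)\ge C_0^{-1}e^{-\gamma u}\bar\mu(k)$. By \eqref{ell}, the last integral is at least $\bar\mu(k)-\ell N$. This proves \eqref{eta}.

b) Let $p_k=\min_{I_k}P$. The function $\chi_k(P-p_k)$ is a profile, so \eqref{dual} yields
$$G(\chi_kP)\le3d_k\|\dot P\|_{L^2(I_k)}+p_kG(\chi_k).$$
Now $G(\chi_k)=\bar\Theta(k)-\bar\Theta(k+1)\le\eta_{k+1}-\eta_k$. Summing by parts,
$$\sum_{k=j}^np_kG(\chi_k)\le p_n\eta_{n+1}+\sum_{k=j+1}^n\eta_k(p_{k-1}-p_k)\le P(n)\eta_{n+1}+\sum_{k=j+1}^n\eta_k\int_{k-1}^{k+2}|\dot P| .$$
We conclude by \eqref{eta}, \eqref{growth} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{conv}
Suppose that $\gamma(\mu)<1$, $\D(\lambda)<+\infty$ and $S\ne\emptyset$. Then, for every trajectory, $x(t)$ converges weakly to a point of $S$, and $F(x(t))-\min F=o(1/M(t))$.
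\end{theorem}

\begin{proof}
Fix $a\in S$. Put $V_k=\int_k^{k+1}(r+\mu P)$ and $Y_n=\E(n)+\max_{k\le n}V_k$. Multiplying the second identity of \eqref{e2} by $\chi_k$ and integrating, we find
\begin{equation}\label{step}
V_{k+1}-V_k+\int\chi_k\mu f=G(\chi_kP).
\end{equation}
Since $f$ is nonincreasing, $\E(n+2)\le C\E(n+1)$. The bound on $\int\|\dot x\|^2$ in Proposition \ref{weighted} then gives $\sup_{[0,n+2]}r\le CY_{n+1}$. We also have
$$0\le P\le\|w\|\,\|x-a\|+\Gamma,\qquad|\dot P|\le\|\dot w\|\,\|x-a\|+\Gamma .$$
Using Proposition \ref{weighted} again, we obtain $\|M\dot P\|_{L^2(0,n+2)}+M(n)P(n)\le CY_{n+1}$. Summing \eqref{step} and applying Lemma \ref{hardy},
\begin{equation}\label{quasi}
V_{n+1}+\E(n+1)-\E(j+1)\le V_j+C\Delta_jY_{n+1}\qquad(n\ge j\ge\ell).
\end{equation}
As $(Y_n)$ is nondecreasing, this implies $Y_{n+1}\le2Y_{j+1}+2C\Delta_jY_{n+1}$. Since $\Delta_j\to0$, we may fix $j$ with $2C\Delta_j\le1/2$. Hence $(Y_n)$ is bounded, and so are $x$ and $\E$.

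Now \eqref{quasi} gives $\limsup V_n\le\liminf V_j$, so $(V_n)$ converges. By Proposition \ref{weighted}, $Mf\to0$, $\mu P\to0$ and $\dot x\in L^2(0,+\infty;H)$. Thus $r(t)$ converges, for every $a\in S$. Every weak cluster point of $x$ lies in $S$, because $f\to0$. Opial's lemma \cite{Op} states that these two properties imply weak convergence to a point of $S$.
\end{proof}

\begin{remark}
The theorem applies whenever $\gamma(\mu)<1$ and $e^t\lambda(t)$ is eventually nondecreasing, since $\Theta$ is then eventually nondecreasing. This includes \eqref{AScond}.
\end{remark}

\section{Construction of trajectories}\label{s4}

In this section we assume $\gamma(\mu)<+\infty$. We shall first choose curves and then find the potentials. A curve chosen freely violates the convexity inequalities, and we repair it by adding orthogonal components.

We write $[s,t]$ for the segment joining $s$ and $t$, in either order. For locally Lipschitz curves $y,v$, define the oriented integral
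$$B[y,v](s,t)=\int_s^t\inner{v(u)-v(s)}{\dot y(u)}\,du\qquad(s,t\ge0).$$
It satisfies
\begin{equation}\label{crude}
|B[y,v](s,t)|\le\int_{[s,t]}\|\dot v\|\ \int_{[s,t]}\|\dot y\| .
\end{equation}
A \emph{motion} is a triple $\mathbf m=(y,v,g)$ of locally Lipschitz curves in a separable Hilbert space such that $\lambda\dot y+\dot v+v+g=0$. We attach to it the two functions
$$\Phi_{\mathbf m}=B[y,v],\qquad \Psi_{\mathbf m}(s,t)=B[y-g,g](s,t)=B[y,g](s,t)-\tfrac12\|g(s)-g(t)\|^2 .$$
They are additive under orthogonal sums of motions, and quadratic under scalar multiplication.

A \emph{clock} is a motion $\mathbf c$ which tends to $0$ as $t\to+\infty$ and satisfies $\Phi_{\mathbf c}\ge0$ and $\Psi_{\mathbf c}\ge0$. Its norm $\|\mathbf c\|$ is the supremum over $t$ of the norm of the triple. Adding the inequalities at $(s,t)$ and at $(t,s)$ gives $\inner{\dot y}{\dot v}\ge0$ and $\|\dot g\|\le\|\dot y\|$. So on each bounded interval the Lipschitz constant of a clock is at most a fixed multiple of its norm. Consequently, an orthogonal sum of clocks with $\sum\|\mathbf c_n\|^2<+\infty$ is a clock.

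The first lemma rests on Rockafellar's integration formula \cite{Ro} and on its smooth counterpart \cite{THG,AM}.

\begin{lemma}\label{realize}
Let $\mathbf m=(q,p,g)$ be a motion, and let $\mathbf c$ be a clock with $\Phi_{\mathbf m}+\Phi_{\mathbf c}\ge0$ and $\Psi_{\mathbf m}+\Psi_{\mathbf c}\ge0$. Suppose that, for some $t_n\to+\infty$,
\begin{equation}\label{escape}
g(t_n)=0,\qquad\inner{p(s)}{q(t_n)}\to0,\qquad\inner{g(s)}{q(t_n)}\to0\qquad\text{for every }s .
\end{equation}
Write $\mathbf m\oplus\mathbf c=(x,v,\tilde g)$. Then $(x,v)$ is a trajectory for some potentials $\varphi,\psi$ such that $\nabla\psi$ is $1$-Lipschitz and $0\in S$. If $\tilde g=0$, then $\psi=0$.
\end{lemma}

\begin{proof}
Put
$$\varphi(z)=\sup_{s\ge0}\Big\{\int_0^s\inner v{\dot x}+\inner{v(s)}{z-x(s)}\Big\}.$$
Since $B[x,v]\ge0$, the supremum at $z=x(t)$ is attained for $s=t$. So $\varphi$ is proper, convex and lower semicontinuous, and $v(t)\in\partial\varphi(x(t))$. The same formula for the pair $(x-\tilde g,\tilde g)$ gives a function $h$ with $\tilde g\in\partial h(x-\tilde g)$. Let $\psi(z)=\min_y\{h(y)+\frac12\|z-y\|^2\}$ be its Moreau envelope. Then $\nabla\psi$ is $1$-Lipschitz, $\nabla\psi(x)=\tilde g$, and $\psi(x)\ge h(x-\tilde g)$. Hence $(x,v)$ is a trajectory.

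The clock tends to zero. So \eqref{escape}, applied to each affine function in the two suprema, gives
$$\varphi(0)\le\liminf\varphi(x(t_n)),\qquad\psi(0)\le h(0)\le\liminf\psi(x(t_n)).$$
By Proposition \ref{identities}, $F(0)\le\lim F(x(t_n))=\inf F$.
\end{proof}

For an interval $J=[a,b]$, put
$$T_J(s,t)=\int_{[s,t]\cap[0,b]}|J\cap[s,u]|\,\mu(u)\,du .$$
We shall use the two lower bounds
\begin{equation}\label{TJ}
T_J(s,t)\ge\tfrac12\mu(a)\,|J\cap[s,t]|^2,\qquad T_J(s,t)\ge M(a)-M(t)\quad\text{if }t\le a,\ a+1\le s\le b .
\end{equation}

\begin{lemma}\label{elementary}
Suppose that $\mu(a)\ge1$. There is a clock with $g=0$ and $\Phi\ge T_J$, and there is a clock with $\Psi\ge T_J$. Their norms are at most $CM(a)$, where $C$ depends only on $\lambda$ and $|J|$.
\end{lemma}

\begin{proof}
For scalar nonincreasing $y,v$, we have $B[y,v](s,t)=\int_{[s,t]}|v(u)-v(s)|\,|\dot y(u)|\,du$. This is at least $T_J(s,t)$ if $-\dot v\ge1_J$ and $-\dot y\ge\mu1_{[0,b]}$. Let $h(t)=2+|J\cap[t,b]|$ for $t\le b$.

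For the first clock take $g=0$, $v=h$ on $[0,b]$, $v=2e^{b-t}$ afterwards, and $y=\int_t^\infty\mu(\dot v+v)$. The pair $(y,v)$ satisfies the two inequalities.

For the second take $v=0$, $g=h$ on $[0,b]$, $g=2e^{M(b)-M(t)}$ afterwards, and $y=\int_t^\infty\mu g$. Then $-(\dot y-\dot g)=\mu g+\dot g\ge\mu1_{[0,b]}$, so the pair $(y-g,g)$ satisfies them.
\end{proof}

These clocks repair curves which move only during separated time windows. Fix $\ell\ge2$. Consider windows $W_n=[k_n,k_n+\ell]$, with real numbers $k_n\ge1$ such that $k_{n+1}\ge k_n+\ell+2$. Put $J_n=[k_n-1,k_n+\ell+1]$, and suppose that $\mu_n:=\mu(k_n-1)\ge1$.

\begin{lemma}\label{windows}
Let $q,p$ be locally Lipschitz curves such that $p$ and $\dot q$ vanish outside the windows. Suppose that there are numbers $\pi_n$ with

\smallskip
$i)$ $\|\dot p\|_{L^2(W_n)}\le\pi_n$ and $\|\dot q\|_{L^2(W_n)}\le\mu_n\pi_n$;

$ii)$ $\inner{p(s)}{q(t)-q(s)}\le\mu_n\pi_n^2$ whenever $s\in W_n$ and $t\ge s$.
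\smallskip

\noindent If $s$ and $t$ do not lie in the same $J_n$, then
\begin{equation}\label{repair}
B[q,p](s,t)-\tfrac12\|p(s)-p(t)\|^2\ge-C\sum_n\pi_n^2\,T_{J_n}(s,t),
\end{equation}
where $C$ depends only on $\ell$. This also holds for $s,t\in J_n$ if the bounds in $i)$ hold in $L^\infty(W_n)$, or if $p=0$ on $W_n$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{crude} and \eqref{TJ}. For the first, let $\mathcal N$ be the set of indices $n$ such that $W_n$ meets $[s,t]$. For these indices $|J_n\cap[s,t]|\ge1$. By \eqref{TJ},
$$\Sigma:=\sum_{n\in\mathcal N}\mu_n\pi_n^2\le2\sum_n\pi_n^2\,T_{J_n}(s,t).$$
Since $\|p\|\le\sqrt\ell\,\pi_n$ on $W_n$, both $|\int_s^t\inner p{\dot q}|$ and $\|p(s)-p(t)\|^2$ are at most $C\Sigma$. It remains to bound $\inner{p(s)}{q(t)-q(s)}$ from above when $s$ lies in a window $W_m$. If $t>s$, we use $ii)$. If $t<s$, then $t<k_m-1$ and
$$\inner{p(s)}{q(t)-q(s)}\le\ell\,\pi_m\sum_{n\in\mathcal N}\mu_n\pi_n\le\ell\,\Sigma+\ell\,\pi_m^2\sum_{n\in\mathcal N,\,n<m}\mu_n .$$
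The intervals $[k_n+\ell,k_n+\ell+1]$ with $n\in\mathcal N$, $n<m$, are disjoint and lie in $[t,k_m-1]$. So the last sum is at most $M(k_m-1)-M(t)\le T_{J_m}(s,t)$.
\end{proof}

The profiles in \eqref{dual} are bounded only in $H^1$. To repair them inside their own window we need clocks which move in short bursts. This is where the second potential is used.

\begin{lemma}\label{burst}
Let $k\ge3$ be an integer with $\mu(k-3)\ge1$. Put $J=[k-1,k+3]$ and $N=\lfloor\mu(k)\rfloor$. Let $P$ be a profile on $I_k$ which is affine on each cell of the grid $N^{-1}\mathbb Z$, and let $\dot\sigma=-\mu(\dot P+P)$. There is a clock of norm at most $CM(k)\|\dot P\|_{L^2}$ such that $\Phi\ge|B[\sigma,P]|$ on $J\times J$.
\end{lemma}

\begin{proof}
a) Let $I\subset J$ be a closed interval with $|I|\ge1/\mu(k)$. We first construct a clock $\mathbf c_I$ such that
\begin{equation}\label{cI}
\Phi_{\mathbf c_I}(s,t)\ge\mu(k)|t-s|^2\quad(s,t\in I),\qquad\|\mathbf c_I\|^2\le C|I|M(k)^2 .
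\end{equation}
Put $J'=[k-2,k+4]$ and $J''=[k-3,k+5]$. Let $\zeta$ be a translate of a fixed smooth cutoff, equal to $1$ on $J'$ and supported in $J''$. Let $v_0$ solve $\dot v_0+v_0=1_I-2$ with $v_0(\max I)=0$. Then $v_0$ is decreasing, and $\dot v_0\le-1$ on $I$. Consider the scalar motion
$$y=\int_t^\infty\mu1_I,\qquad v=\zeta v_0,\qquad g=2\zeta-\dot\zeta v_0 .$$
The functions $v,g$ are supported in $J''$, and they are bounded and Lipschitz with absolute constants. Moreover $g=2$ on $J'$.

If $s,t\in I$, then $B[y,v](s,t)\ge\frac12\mu(k-1)|t-s|^2$. If $[s,t]$ lies in $J'$ or misses $I$, then $B[y,v]\ge0$ and $B[y,g]=0$. In all other cases $|J''\cap[s,t]|\ge1$, and both quantities are at most $C\mu(k)|I|$ in absolute value. Finally,
$$|g(s)-g(t)|^2\le C|J''\cap[s,t]|^2\le C\mu(k)|I|\,|J''\cap[s,t]|^2 .$$
By \eqref{TJ}, both $\Phi$ and $\Psi$ are at least $-C|I|T_{J''}$. We add the two clocks of Lemma \ref{elementary} for $J''$, multiplied by $(C|I|)^{1/2}$, and obtain a clock. Its squared norm is at most
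$$C\big(\mu(k)^2|I|^2+1+|I|M(k)^2\big)\le C|I|M(k)^2.$$
A fixed multiple of this clock satisfies \eqref{cI}.

b) The function $h=(|\dot P|+\max P)1_{I_k}$ is constant on each cell, and $\|h\|_{L^2}\le C\|\dot P\|_{L^2}$. Let $h^*$ be its uncentered maximal function, and let $O_j=\{h^*>2^j\}$ for $j\in\mathbb Z$. The Hardy--Littlewood inequality $\|h^*\|_{L^2}\le C\|h\|_{L^2}$ gives
$$\sum_j4^j|O_j|\le C\|\dot P\|_{L^2}^2 .$$
Each component of the open set $O_j$ contains an interval on which the mean of $h$ exceeds $2^j$. So it meets, and therefore contains, an open cell of $I_k$ on which $h>2^j$. Hence its closure meets $J$ in an interval $I$ of length at least $1/\mu(k)$.

Take the orthogonal sum of the clocks $2^j\mathbf c_I$, over all $j$ and all components. It has the required norm. Let $s,t\in J$. If the mean of $h$ on $[s,t]$ lies in $]2^j,2^{j+1}]$, then $[s,t]$ is contained in one of the intervals $I$ of level $j$. Thus $\Phi(s,t)\ge\frac14\mu(k)(\int_{[s,t]}h)^2$. On the other hand, \eqref{crude} gives $|B[\sigma,P](s,t)|\le\mu(k+3)(\int_{[s,t]}h)^2$. A fixed multiple of our clock therefore has the stated properties.
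\end{proof}

\section{Divergence results}\label{s5}

The examples of the next two theorems keep turning into new directions, as do those of \cite{Ba,AB}. They follow a curve of unit vectors whose scalar products are translation invariant; a Gaussian curve of this kind is used in \cite{BT}. We take
$$\theta(\alpha)\in L^2(0,+\infty),\qquad\theta(\alpha)(u)=\sqrt2\,e^{\alpha}\exp(-e^{2\alpha}u)\qquad(\alpha\in\R).$$
This curve is smooth, each of its derivatives has constant norm, and $\theta(\alpha)\rightharpoonup0$ as $\alpha\to+\infty$. With $\xi=\beta-\alpha$, $K=1/\cosh\xi$ and $\tau=\tanh\xi$, we have
\begin{equation}\label{gram}
\begin{gathered}
\inner{\theta(\alpha)}{\theta(\beta)}=K,\qquad\inner{\theta'(\alpha)}{\theta(\beta)}=-\inner{\theta(\alpha)}{\theta'(\beta)}=K\tau,\\
\inner{\theta'(\alpha)}{\theta'(\beta)}=-\inner{\theta''(\alpha)}{\theta(\beta)}=K(1-2\tau^2).
\end{gathered}
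\end{equation}

\begin{theorem}\label{unbounded}
Suppose that $\gamma(\mu)<+\infty$ and $\D(\lambda)=+\infty$. There are potentials on a separable Hilbert space, with $\nabla\psi$ $1$-Lipschitz and $S\ne\emptyset$, and a trajectory such that $\|x(t)\|\to+\infty$.

One can take $\psi=0$ if, in addition, $\gamma(\mu)<1$ and there are $1$-Lipschitz profiles $P^k$ on $I_k$ with
\begin{equation}\label{gains}
G(P^k)\ge0,\qquad\sum_k G(P^k)^2/M(k)^2=+\infty .
\end{equation}
\end{theorem}

\begin{proof}
A subgradient $P(t)u$ displaces the point by $G(P)u$. If the gain is positive, this displacement has the direction of the subgradient. We shall accumulate such displacements along a spiral.

\smallskip
a) \emph{The profiles.} The total variation of $\Theta$ on $I_k$ is at most $C\mu(k)$, so $d_k\le C\mu(k)$. Also
\begin{equation}\label{small}
\sum_k\mu(k)/M(k)^2\le C\int_0^\infty\mu/M^2<+\infty .
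\end{equation}
Hence $\D(\lambda)=+\infty$ forces $\mu\to+\infty$.

For large $k$, let $P$ attain the maximum in \eqref{dual}, and let $\tilde P$ be its piecewise affine interpolant on the grid of Lemma \ref{burst}. The derivative of $\tilde P$ is $\mathsf E\dot P$, where $\mathsf E$ denotes averaging on the cells. So its $L^2$ norm is at most $1$, and
$$d_k-G(\tilde P)=\int(\Theta-\mathsf E\Theta)\dot P\le CN^{-1/2}\mu(k)\le C\mu(k)^{1/2}.$$
Put $P^k=\tilde P$ if $G(\tilde P)>0$, and $P^k=0$ otherwise. By \eqref{small}, these profiles satisfy \eqref{gains}. For the first assertion we use them, with $\ell=2$. For the second we use the given profiles, with an integer $\ell$ fixed in b).

The series in \eqref{gains} diverges along some progression $k_n=k_0+(2\ell+4)n$, and we may take $k_0$ large. Choose a positive square summable sequence $(\epsilon_n)$ with $\sum\epsilon_nG(P^{k_n})/M(k_n)=+\infty$. Put
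$$\pi_n=\frac{\epsilon_n}{M(k_n)},\qquad P_n=\pi_nP^{k_n},\qquad\sigma_n(t)=-\int_0^t\mu(\dot P_n+P_n),\qquad\delta_n=G(P_n)\ge0 .$$
Then $\sum\delta_n=+\infty$. The function $\sigma_n$ goes from $0$ to $\delta_n$, and $|\sigma_n|\le\omega_n:=C\mu(k_n)\pi_n$. The sequence $(\omega_n)$ is bounded.

\smallskip
b) \emph{The motion.} Put $\Omega_n=\omega_n+\omega_{n+1}$, $R_1=200\sup_n\omega_n$, $\alpha_1=0$, and
$$R_{n+1}=R_n+\delta_n,\qquad\alpha_{n+1}=\alpha_n+5\Omega_n/R_n,\qquad X_n=R_n\theta(\alpha_n),\qquad u_n=\theta(\alpha_n)-\theta'(\alpha_n).$$
Then $R_n\to+\infty$, and
\begin{equation}\label{slope}
R_m\le R_ne^{(\alpha_m-\alpha_n)/5},\qquad 5\omega_m\le R_m(\alpha_m-\alpha_{m-1})\qquad(m>n).
\end{equation}
The vector
$$D_n=X_{n+1}-X_n-\delta_nu_n=R_{n+1}\int_{\alpha_n}^{\alpha_{n+1}}\theta'(\alpha)\,d\alpha+\delta_n\theta'(\alpha_n)$$
is the integral of $\theta'$ against a positive measure on $[\alpha_n,\alpha_{n+1}]$, of mass at most $11\Omega_n$.

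We use the windows $W_n=[k_n,k_n+\ell]$ and $W_n'=W_n+\ell+2$. Outside them, $q$ is stationary and $p=g=0$. On $W_n$ we put
$$q=X_n+\sigma_nu_n,\qquad p=P_nu_n,\qquad g=0 .$$
On $W_n'=[k',k'+\ell]$ we put $q=X_n+\delta_nu_n+\rho_nD_n$, where the scalar function $\rho_n$ goes from $0$ to $1$. It is defined as follows, with $\zeta(t)=\min\{1,t-k',k'+\ell-t\}$ and a normalizing constant $c_n>0$.

For the first assertion, take $\Pi_n=c_n\zeta$, $p=0$, $g=-\Pi_nD_n$ and $\dot\rho_n=\mu\Pi_n$.

For the second, take $\Pi_n=c_ne^{k'-t}\zeta$, $p=-\Pi_nD_n$, $g=0$ and $\dot\rho_n=\mu(\dot\Pi_n+\Pi_n)=c_n\mu e^{k'-t}\dot\zeta$. Here $\rho_n$ first increases by at least $c_n\mu(k')/e$, and later decreases by at most $c_n\mu(k')C_0e^{1-(1-\gamma)\ell}$, where $\gamma<1$ is as in \eqref{growth}. We fix $\ell$ so that the second amount is at most half of the first.

In both cases $(q,p,g)$ is a motion, $0\le\rho_n\le2$, $\Pi_n\ge0$, and $|\dot\Pi_n|\le C/\mu(k_n)$.

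\smallskip
c) \emph{The geometry.} We claim that, for $t\ge k_n$ and $\alpha\in[\alpha_n,\alpha_{n+1}]$,
\begin{equation}\label{forward}
\inner{u_n}{q(t)-X_n}\le C\Omega_n,\qquad\inner{\theta'(\alpha)}{q(t)-X_n}\ge-C\Omega_n .
\end{equation}
For $t\le k_{n+1}$ this holds because $\|q(t)-X_n\|\le C\Omega_n$. At later times, $q(t)$ is a convex combination of points
$$X_m+\sigma u_m\quad(m\ge n+1,\ |\sigma|\le\omega_m),\qquad X_m+D_{m-1}\quad(m\ge n+2).$$
So it suffices to check these points. Note that $\inner{u_n}{X_n}=R_n$ and $\inner{\theta'(\alpha)}{X_n}\le0$.

For the first inequality, take $\xi=\alpha_m-\alpha_n$. By \eqref{gram} and \eqref{slope},
$$\inner{u_n}{X_m+\sigma u_m}=R_mK(1-\tau)+2\sigma K^3\le e^{-\xi}(R_m+4\omega_m)\le R_ne^{-4\xi/5}(1+4\xi/5)\le R_n .$$
For $\xi=\beta-\alpha_n\ge0$ we have $\inner{u_n}{\theta'(\beta)}=-K(1-\tau)(1+2\tau)\le0$. Hence $\inner{u_n}{D_{m-1}}\le0$, and the first inequality follows.

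For the second, take $\xi=\alpha_m-\alpha\ge0$. Then
$$\inner{\theta'(\alpha)}{X_m+\sigma u_m}\ge K(R_m\tau-2\omega_m).$$
This is at least $-2\Omega_n$ if $m=n+1$. It is nonnegative if $m\ge n+2$, by \eqref{slope} and $\tau\ge\frac12\min\{\xi,1\}$. Finally, consider $X_m+D_{m-1}$ with $m\ge n+2$. If $\xi\le1/2$, then $\inner{\theta'(\alpha)}{D_{m-1}}\ge0$ by \eqref{gram}. If $\xi>1/2$, we use $\alpha_m-\alpha_{m-1}\le1$ and $\Omega_{m-1}\le R_m/100$ to get
$$|\inner{\theta'(\alpha)}{D_{m-1}}|\le11e\,\Omega_{m-1}K\le R_mK\tau=\inner{\theta'(\alpha)}{X_m}.$$
This proves \eqref{forward}.

\smallskip
d) \emph{The potentials.} Attach to both $W_n$ and $W_n'$ the number $\tilde\pi_n=C(\pi_n+\pi_{n+1})$, with $C$ large. Then $\sum M(k_n)^2\tilde\pi_n^2<+\infty$. The pairs $(q,p)$ and $(q,g)$ satisfy hypothesis $i)$ of Lemma \ref{windows} by construction. They satisfy $ii)$ by \eqref{forward}, since $P_n$ and $\Pi_n$ are nonnegative: the left side of $ii)$ is at most $C\pi_n\Omega_n$ on $W_n$, and at most $C\Omega_n^2/\mu(k_n)$ on $W_n'$.

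Take the clocks of Lemma \ref{elementary} for all the enlarged windows, multiplied by $C\tilde\pi_n$. Their norms are square summable, and they compensate the right side of \eqref{repair}. For the second assertion, all the bounds in $i)$ hold in $L^\infty$, and only the clocks with $g=0$ are needed. For the first assertion, one case is left: the pair $(q,p)$ with $s,t\in[k_n-1,k_n+3]$. There $B[q,p]=2B[\sigma_n,P_n]$, and Lemma \ref{burst} supplies a further clock of norm at most $C\epsilon_n$.

By \eqref{slope}, $\alpha_m\to+\infty$ and $R_me^{-\alpha_m}\to0$. So \eqref{gram} gives \eqref{escape} with $t_m=k_m$, and Lemma \ref{realize} applies. The resulting trajectory satisfies $\|x(t)\|\ge\|q(t)\|\to+\infty$.
\end{proof}

We turn to the condition on the rate. When $\psi=0$ and $\lambda(t)=e^{-t}$, the vector $x+\mu v$ is constant, and $x$ converges strongly to its projection on $S$. With two potentials this coefficient is not admissible.

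\begin{theorem}\label{critical}
Suppose that $\gamma(\mu)<+\infty$, $\D(\lambda)<+\infty$ and $\gamma(M)\ge1$. There are potentials on a separable Hilbert space, with $\nabla\psi$ $1$-Lipschitz and $S\ne\emptyset$, and a trajectory such that $x$ is bounded and does not converge weakly.
\end{theorem}

\begin{proof}
a) \emph{Long critical intervals.} We show that, given $T,\eta>0$, there are arbitrarily large $a$ such that the function $\nu(t)=M(a)e^{t-a}$ satisfies
\begin{equation}\label{near}
|\mu/\nu-1|\le\eta,\qquad M\le2\nu\qquad\text{on }[a,a+T].
\end{equation}
We have $\limsup M(t+T+2)/M(t)\ge e^{T+2}$, for otherwise iteration would give $\gamma(M)<1$. Let $t_i\to+\infty$ realize this upper limit. The functions $M(t_i+\cdot)/M(t_i)$ are convex and locally equi-Lipschitz. A subsequence converges locally uniformly on $\R$ to a positive, nondecreasing, convex function $U$, with $U(0)=1$ and $U(T+2)\ge e^{T+2}$. The derivatives converge almost everywhere and locally boundedly.

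Since $d_k/M(k)\to0$, the function $U-\dot U$ is nondecreasing, up to a null set. Since $\dot U\to0$ at $-\infty$, it follows that $\dot U\le U$. Hence $U(t)=e^t$ on $[0,T+2]$. The derivatives are monotone, so they converge uniformly on $[1,T+1]$. This gives \eqref{near} with $a=t_i+1$.

\smallskip
b) \emph{The geometry.} Adjoin to $L^2(0,+\infty)$ an orthogonal unit vector $\mathbf e$. For a small $\varepsilon>0$, define the following functions of $\alpha$:
\begin{gather*}
\kappa=\varepsilon\sin^2(\pi\alpha),\qquad R=\sqrt{1+2\kappa^2}-\kappa,\qquad c=(\kappa'-R')/R,\\
X=R\theta+\kappa\mathbf e,\qquad Y=\kappa(\theta+c\theta'-\mathbf e),\qquad Z=X+Y .
\end{gather*}
We claim that
\begin{equation}\label{geom}
\inner{Y}{X'}=0,\qquad\inner{Y(\alpha)}{X(\beta)-X(\alpha)}\le0\ \ (\beta\in\R),\qquad\inner{Z'(\alpha)}{X(\beta)-X(\alpha)}\ge0\ \ (\beta\ge\alpha).
\end{equation}
Indeed, consider the function
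$$\xi\mapsto\inner{(\theta+c\theta'-\mathbf e)(\alpha)}{X(\alpha+\xi)}=R(\alpha+\xi)K(1+c(\alpha)\tau)-\kappa(\alpha+\xi).$$
Its derivative at $0$ is $R'+cR-\kappa'=0$. It differs from $1/\cosh\xi$ by $O(\varepsilon)$ in $C^2(\R)$, uniformly in $\alpha$. For small $\varepsilon$ it is therefore concave on a fixed neighbourhood of $0$, and below its value at $0$ outside this neighbourhood. This gives the first two relations.

Differentiating $(R+\kappa)^2=1+2\kappa^2$ gives $(R+\kappa)'=\kappa c$. Hence $Z'=A\theta'+\kappa c(\theta+\theta'')$, where $A=R+\kappa+(\kappa c)'=1+O(\varepsilon)$. By \eqref{gram},
$$\inner{Z'(\alpha)}{X(\beta)}=R(\beta)K\tau\,\big(A(\alpha)+2\kappa(\alpha)c(\alpha)\tau\big).$$
This vanishes at $\beta=\alpha$ and is nonnegative for $\beta\ge\alpha$. So \eqref{geom} holds, and we fix $\varepsilon$.

\smallskip
c) \emph{The motion.} For $j\ge1$, let $N_j=2^j$. Choose successive disjoint intervals $E_j=[a_j,a_j+4N_j]$, with $\mu(a_1)\ge1$, on which \eqref{near} holds with $\nu(t)=M(a_j)e^{t-a_j}$ and $\eta=\eta_j$. We require $\eta_1\le1/2$ and $\eta_{j+1}\le\eta_j/2$. Further requirements are made in d).

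In $E_j$ place the $N_j$ windows $[a_j+4i+1,a_j+4i+3]$, $0\le i<N_j$. Let $\alpha(t)$ be smooth and nondecreasing, with $\alpha(0)=1$. We take it stationary outside the windows and increasing by $1/N_j$ on each window of $E_j$, with $|\dot\alpha|+|\ddot\alpha|\le C/N_j$ there. Thus $\alpha$ goes from $j$ to $j+1$ on $E_j$. On the intervals $E_j$, put
$$p=Y(\alpha)/\nu,\qquad g=-\dot\alpha Z'(\alpha)/\nu,\qquad\dot z=(\mu/\nu-1)\,\dot\alpha X'(\alpha).$$
Elsewhere put $p=g=\dot z=0$. The curve $p$ is locally Lipschitz, because $Y$ vanishes at the integers. We have $\int_{a_j}^\infty\|\dot z\|\le C\eta_j$, and we normalize $z$ by $z(+\infty)=0$. Let $q=X(\alpha)+z$. Since $\dot\nu=\nu$,
$$\dot p+p+g=-\dot\alpha X'(\alpha)/\nu=-\lambda\dot q .$$
So $\mathbf m=(q,p,g)$ is a motion. The curve $q$ is bounded, and $\inner q{\mathbf e}=\kappa(\alpha)+o(1)$ has no limit. Also $g(a_j)=0$ and $q(a_j)=\theta(j)+z(a_j)\rightharpoonup0$, which gives \eqref{escape}. By Lemma \ref{realize}, it only remains to find the clocks.

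\smallskip
d) \emph{The clocks.} On a window $W_n\subset E_j$ we have $\|g\|+\|\dot g\|\le C/(N_j\mu_n)$ and $\|\dot q\|\le C/N_j$. For $s\in W_n$ and $t\ge s$, the third relation of \eqref{geom} gives
$$\inner{g(s)}{q(t)-q(s)}\le C\eta_j\|g(s)\|\le C/(N_j^2\mu_n).$$
So Lemma \ref{windows} applies to $(q,g)$, with $L^\infty$ bounds and $\pi_n=C/(N_j\mu_n)$. By \eqref{near}, $\sum_nM(k_n)^2\pi_n^2\le C\sum_j1/N_j<+\infty$. Hence the clocks of Lemma \ref{elementary} compensate $\Psi_{\mathbf m}$.

The first two relations of \eqref{geom} give $B[X(\alpha),p]\ge0$. Thus $\Phi_{\mathbf m}\ge B[z,p]$. The first clock of Lemma \ref{elementary} for $E_j$ has norm at most $C_jM(a_j)$, where $C_j$ does not depend on $a_j$. Divide it by $2^jC_jM(a_j)$ and sum over $j$. By \eqref{TJ} and \eqref{near}, we obtain a clock $\mathbf c$ with
$$\Phi_{\mathbf c}(s,t)\ge\sum_j\frac{b_jl_j^2}{M(a_j)},\qquad l_j=|E_j\cap[s,t]|,\qquad b_j=4^{-j-1}C_j^{-2}.$$
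At step $j$ of the construction, we choose first $\eta_j\le b_j$ small and then $a_j$ large, so that
\begin{equation}\label{sparse}
16N_j^2\Big(\frac{\eta_j}{M(a_i)}+\frac1{M(a_j)}\Big)\le\frac{2^{-j}b_i}{M(a_i)}\qquad\text{for all }i<j .
\end{equation}
Let $l_j'$ be the length of $[a_j+1,a_j+4N_j-1]\cap[s,t]$. By \eqref{crude},
$$|B[z,p](s,t)|\le C\sum_{i,j}\frac{l_i'\,l_j'\,\eta_j}{M(a_i)} .$$
The diagonal terms add up to at most $\Phi_{\mathbf c}(s,t)$. If $i<j$ and $l_i'l_j'\ne0$, then $l_i\ge1$. By \eqref{sparse}, the terms $(i,j)$ and $(j,i)$ then add up to at most $2^{-j}b_il_i^2/M(a_i)$. Hence $|B[z,p]|\le C\Phi_{\mathbf c}$, and a multiple of $\mathbf c$ compensates $\Phi_{\mathbf m}$.
\end{proof}

Superexponential decay is excluded by a simpler example.

\begin{proposition}\label{super}
If $\gamma(M)=+\infty$, there is an unbounded trajectory with $\psi=0$ and $S\ne\emptyset$.
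\end{proposition}

\begin{proof}
Given $t_0$, put $t_1=t_0+\log2$, $M_0=M(t_0)$ and $\epsilon=(M_0/M(t_1))^{1/2}$. By assumption, $\epsilon$ can be made arbitrarily small. The function
$$\varphi(\xi,\eta)=M_0^{-1}\big(\max\{\xi,2\xi\}+1-\epsilon\eta\big)_+$$
is nonnegative and convex on $\R^2$, and it vanishes at $(-1,0)$. On $[0,t_1]$, a solution of \eqref{basic} is
$$x(t)=\big(2(1-M(t)/M_0)_+,\ \epsilon M(t)/M_0\big),\qquad v(t)=M_0^{-1}\big(2\min\{1,e^{t_0-t}\},\ -\epsilon\big).$$
It satisfies $\|x(0)\|,\|v(0)\|\le\sqrt5$ and $\|x(t_1)\|=1/\epsilon$.

Take such examples $(\varphi_n,x_n,v_n)$ with $\epsilon_n\le4^{-n}$. On $\ell^2(\mathbb N;\R^2)$, consider the potential $y\mapsto\sum4^{-n}\varphi_n(2^ny_n)$, which has a minimizer. By uniqueness, the trajectory issued from $(2^{-n}x_n(0),2^{-n}v_n(0))_n$ has components $2^{-n}(x_n,v_n)$. It is unbounded.
\end{proof}

Together, these results give the criterion announced in the introduction.

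\begin{theorem}\label{main}
Let $\lambda$ be positive and nonincreasing, and suppose that \eqref{reg} holds. Then $\lambda$ is admissible if and only if $\gamma(\mu)<1$ and $\D(\lambda)<+\infty$.

Moreover, when $\gamma(\mu)<1$, admissibility is equivalent to the boundedness of $x$ for all trajectories of all problems with $S\ne\emptyset$.
\end{theorem}

\begin{proof}
If $\gamma(\mu)<1$, both statements follow from Theorems \ref{conv} and \ref{unbounded}. Otherwise $\gamma(M)=\gamma(\mu)\ge1$. If this rate is finite, Theorem \ref{unbounded} or Theorem \ref{critical} shows that $\lambda$ is not admissible. If it is infinite, Proposition \ref{super} does.
\end{proof}

\section{Piecewise constant regularization coefficient $\lambda(\cdot)$}\label{s6}

Suppose that $\mu$ jumps from $\mu^-$ to $\mu^+$ at a time $t_*\ge1/2$. Consider the tent $\Lambda(t)=(\eta-|t-t_*|)_+$, where $0<2\eta\le(\mu^+-\mu^-)/(\mu^++\mu^-)$. It is a $1$-Lipschitz profile on some $I_k$. Since $\mu$ is nondecreasing,
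\begin{equation}\label{tent}
G(\Lambda)\ge\mu^+\eta(1-\eta/2)-\mu^-\eta(1+\eta/2)\ge\tfrac12\eta(\mu^+-\mu^-).
\end{equation}

\begin{corollary}\label{stairs}
Let $\kappa>1$, $T>\log\kappa$ and $0<\beta\le1$. The coefficient $\lambda(t)=\kappa^{-\lfloor(t/T)^\beta\rfloor}$ is admissible if and only if $\beta<2/3$. If $\beta\ge2/3$, there is a trajectory with $\psi=0$, $S\ne\emptyset$ and $\|x(t)\|\to+\infty$.
\end{corollary}

\begin{proof}
We have $\gamma(\mu)\le(\log\kappa)/T<1$. The jumps occur at $t_j=Tj^{1/\beta}$, and each $I_k$ contains a bounded number of them. The ratio $\mu(t_j)/M(t_j)$ is comparable to $j^{1-1/\beta}$. Always $d_k\le C\mu(k)$, and $d_k=0$ if $I_k$ contains no jump. Hence $\D(\lambda)\le C\sum j^{2-2/\beta}$, which is finite for $\beta<2/3$. In this case Theorem \ref{conv} applies.

By \eqref{tent}, a tent of fixed width at $t_j$ has gain comparable to $\mu(t_j)$. So \eqref{gains} holds for $\beta\ge2/3$, and the second part of Theorem \ref{unbounded} applies.
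\end{proof}

\begin{corollary}\label{sampled}
Let $0<\gamma<1$, and let $0=t_0<t_1<\cdots$ tend to $+\infty$, with $h_j=t_{j+1}-t_j\le1$. Put $\lambda(t)=e^{-\gamma t_j}$ on $[t_j,t_{j+1}[$. Then $\lambda$ is admissible if and only if $\sum h_j^3<+\infty$.
\end{corollary}

\begin{proof}
Both $\mu$ and $M$ are comparable to $e^{\gamma t}$, so $\gamma(\mu)=\gamma<1$. If $\sum h_j^3<+\infty$, then $h_j\to0$, and $M(t)-e^{\gamma t}$ is eventually nondecreasing. Hence $d_k^2\le\int_{I_k}(\mu-e^{\gamma t})^2$ for large $k$, which gives $\D(\lambda)<+\infty$.

Conversely, let $\Lambda_j$ be the tent at $t_{j+1}$ with $\eta=\gamma h_j/8$. Put $P=\sum h_j\Lambda_j$, where this sum and the next two run over the indices with $t_{j+1}\in[k+\frac12,k+\frac32[$. By \eqref{tent}, $G(P)\ge C^{-1}M(k)\sum h_j^3$. The left halves of the tents have disjoint supports. If a point lies under several right halves, and $i$ is the first of their indices, then the corresponding $h_j$ add up to at most $2h_i$. Therefore $\|\dot P\|_{L^2}^2\le C\sum h_j^3$. By \eqref{dual} and summation over $k$, finiteness of $\D(\lambda)$ implies $\sum_{j\ge0}h_j^3<+\infty$. We conclude by Theorem \ref{main}.
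\end{proof}

\begin{remark}
On a bounded interval, the distance between two trajectories with the same Cauchy data is bounded in terms of the $L^1$ distance and the total variations of their coefficients \cite[Theorem 3.1]{Ab}. No such bound holds on $[0,+\infty[$. Indeed, $\lambda_0(t)=e^{-t/2}$ and $\lambda_h(t)=e^{-h\lfloor t/h\rfloor/2}$ have the same total variation, and
$$\|\lambda_h-\lambda_0\|_{L^1(0,+\infty)}+\|\lambda_h/\lambda_0-1\|_{L^\infty}=O(h).$$
Yet for each $h>0$, Corollary \ref{stairs} gives a potential and Cauchy data whose trajectory for $\lambda_h$ is unbounded. The trajectory for $\lambda_0$ with the same data converges weakly.
\end{remark}

\begin{remark}
The divergence does not depend on the discontinuity of $\lambda$. The number $d_k$ is a $1$-Lipschitz function of $\Theta\in L^2(I_k)$. If the jumps are smoothed on sufficiently short intervals, $\D(\lambda)$ stays infinite. So there are $C^\infty$ nonincreasing coefficients with $\gamma(\mu)=0$ which are not admissible.
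\end{remark}

\section{Perspective}

The following questions are not settled here.
\begin{enumerate}
\item Remove assumption \eqref{reg}. The cases left open are $\gamma(M)<1\le\gamma(\mu)<+\infty$ with $\D(\lambda)<+\infty$, and $\gamma(M)<\gamma(\mu)=+\infty$. In both, $\lambda$ has stretches of fast decay which $M$ does not detect.
\item Find the criterion in a fixed finite dimension. All our counterexamples are infinite dimensional.
\item Find the criterion when $\partial\varphi$ is replaced by a general maximal monotone operator, and for the algorithms obtained by time discretization \cite{AA}.
\end{enumerate}

\end{document}
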